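# Quantum spectral method for high-dimensional integration

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum Monte Carlo estimates an integral to accuracy $\varepsilon$ with $O(\sigma/\varepsilon)$ queries, where $\sigma$ is the standard deviation of the integrand. When each of $d$ variables contributes a fluctuation of constant size, the cost is $\sqrt d/\varepsilon$. In [Zhang and Shao, arXiv:2407.03833], a spectral method was used to differentiate analytic functions with $\widetilde O(1/\varepsilon)$ queries. That speedup is exponential in $d$, but it disappears if the classical algorithm may query gradients.

In this work, we show that analytic functions can also be *integrated* with $\widetilde O(1/\varepsilon)$ quantum queries. For the Gaussian measure, it suffices that the Hessian is bounded in operator norm on the complexification of some symmetric convex set that is polylogarithmically larger than the bulk of the measure. The set need not be known, and no sparsity or locality is assumed. For arbitrary product measures, we integrate every function of order $k$ with bounded differences using $\widetilde O(k^2/\varepsilon)$ queries, and we show that a polynomial dependence on $k$ is necessary. Classical algorithms need $(d/\varepsilon^2)^{1-o(1)}$ queries for analytic integrands, even if each query returns all derivatives up to any fixed order.

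## 1 Introduction

High-dimensional integration is a basic task in statistics, physics and machine learning. If the integrand has standard deviation $\sigma$, the Monte Carlo method reaches accuracy $\varepsilon$ with $O(\sigma^2/\varepsilon^2)$ evaluations. A quantum computer needs $O(\sigma/\varepsilon)$ [4, 5], which is optimal for unstructured integrands [6]. Many integrands of interest, such as energies and log-likelihoods, have $\sigma$ of order $\sqrt d$. Both costs then grow polynomially with the dimension.

The situation is different for differentiation. Following Jordan [2] and Gilyén, Arunachalam and Wiebe [3], Zhang and Shao [1] estimated the gradient of a function analytic on a polydisc with $\widetilde O(1/\varepsilon)$ queries. Their motivation was to find further exponential speedups. They also proved that the natural next problem, estimating a dense Hessian, admits only a polynomial one. Moreover, gradients are often cheap classically, by automatic differentiation [3, Section 1.8].

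This leads to the question studied here. Is there a basic numerical task on analytic functions with an exponential quantum speedup that survives when the classical algorithm receives derivatives for free? We show that integration is such a task.

### 1.1 Main results

Let $d\ge2$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. A symmetric convex body $K\subset\mathbb R^d$ is the unit ball of a norm $\|\cdot\|_K$. We extend this norm to $\mathbb C^d$ by
$$\|z\|_K=\max_{\theta\in\mathbb R}\|\mathrm{Re}(e^{i\theta}z)\|_K .$$
If $K$ is a cube, the complex balls are polydiscs. We write $\mathbf H_f$ for the Hessian of $f$, and $\|\cdot\|$ for the operator norm.

**Problem 1.1.** Let $0<\varepsilon\le L$ and $\rho\ge C\log^4(dL/\varepsilon)$, where $C$ is a large absolute constant. Let $K$ be a symmetric convex body with $\gamma(K)\ge1/2$. Assume that $f$ is analytic on $\{z:\|z\|_K\le\rho\}$, is real at real points, and satisfies $\|\mathbf H_f(z)\|\le L$ on this set. Given an oracle for the values of $f$ at real points, estimate
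$$I(f)=\frac1{\gamma(\rho K)}\int_{\rho K}f\,d\gamma$$
up to additive error $\varepsilon$.

The algorithm is not told $K$, and the oracle may return anything outside $\rho K$. The excluded region has measure $e^{-\Omega(\rho^2)}$.

**Theorem 1.2** (Informal form of Theorem 4.6). *There is a quantum algorithm that solves Problem 1.1 with $\widetilde O(L/\varepsilon)$ queries.*

The standard deviation of $f$ can be of order $L\sqrt d$, even after its odd part is removed. Roughly speaking, quantum Monte Carlo pays for the Frobenius norm of the Hessian, while our algorithm pays for its operator norm.

**Remark 1.3.** Different choices of $K$ give different classes of integrands.

- *Polydiscs.* Suppose $f$ is analytic on a polydisc of radius $r$, as in [1], and $\|\mathbf H_f\|\le L$ there. Its average over a Gaussian of width $r/\mathrm{polylog}$ costs $\widetilde O(1+Lr^2/\varepsilon)$ queries.
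- *Euclidean balls.* Suppose only that $f$ is analytic and $|f|\le\kappa$ on the unit ball of $\mathbb C^d$. Cauchy's inequality bounds the Hessian on the half ball. So the average over a Gaussian with covariance $I/(d\,\mathrm{polylog})$ costs $\widetilde O(1+\kappa/(d\varepsilon))$ queries.
- *Sums of ridge functions.* Let $f(x)=\sum_{i\le n}\varphi_i(a_i\cdot x)$ with $\sum_ia_ia_i^T\preceq I$, as in generalized linear models. Taking $K$ to be a bounded intersection of slabs, it suffices that $|\varphi_i''|\le L$ on a complex disc of radius $|a_i|\,\mathrm{polylog}(ndL/\varepsilon)$. The vectors $a_i$ may be dense and unknown.

Our second result needs no smoothness. A function on a product space has *order $k$* if it is a sum of functions that each depend on at most $k$ coordinates. It has *differences bounded by $L$* if changing one coordinate changes its value by at most $L$.

**Theorem 1.4** (Informal form of Theorem 5.2 and Corollary 5.3). *The mean of a function of order $k$ with differences bounded by $L$, under any known product measure on a finite set, can be estimated with $\widetilde O(k^2L/\varepsilon)$ quantum queries.*

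*In particular, suppose $f$ is analytic with $|f|\le\kappa$ on the polydisc of radius $1+r\le2$, and is real with $|\partial_jf|\le L$ on $[-1,1]^d$. Then its mean over $[-1,1]^d$ costs $\widetilde O(L/(r^2\varepsilon))$ queries, with polylogarithmic dependence on $d$ and $\kappa$.*

The decomposition into terms need not be known. There is no bound on the number or size of the terms.

**Theorem 1.5** (Informal form of Propositions 6.1 and 6.2).

- *For inverse-polynomial $\varepsilon/L$, a classical randomized algorithm for Problem 1.1, or for the cube problem in Theorem 1.4, needs $(dL^2/\varepsilon^2)^{1-o(1)}$ queries. This holds even if a query returns all derivatives up to any fixed order at a complex point.*
- *A quantum algorithm for functions of order $k$ with differences bounded by $L$ needs $\widetilde\Omega(\min\{k,\sqrt d\}L/\varepsilon)$ queries to a finite-precision oracle.*

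So the speedup is exponential in $d$. The second item also shows that bounded differences alone do not allow any improvement over quantum Monte Carlo.

**Remark 1.6.** Our algorithms use $f$ only through the phases $e^{icf(x)/L}$ with $|c|\le1$. In this model, distinguishing $f=0$ from $f=3\varepsilon$ takes $\Omega(L/\varepsilon)$ queries, so Theorem 1.2 is optimal up to logarithms. As with Jordan's algorithm, the exponential saving concerns queries, since the input register still has $d$ coordinates. The powers of the logarithms are large, and we have not optimized them.

### 1.2 Summary of the key ideas

Let $\Omega$ be the quantum state that encodes the measure. We want to multiply $\Omega$ by the phase $e^{i\theta\,\mathbb Ef}$. One query $e^{i\lambda f}$ fails to do so, because it moves the state far from $\Omega$ once $\lambda\gg1/\sigma$.

Let $N$ be the operator that multiplies a Hermite polynomial by its degree. If $F$ is a polynomial of degree less than $M$ and $\omega=e^{2\pi i/M}$, then
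$$\frac1M\sum_{j=0}^{M-1}\omega^{jN}F\,\omega^{-jN}\,\Omega=(\mathbb EF)\,\Omega. \tag{1.1}$$
This suggests alternating weak queries with the rotation $\omega^{-N}$, which is a fractional Fourier transform on each coordinate. However, the terms in (1.1) do not commute, and the resulting errors grow with $d$. We remove them in three steps.

First, we vary the strengths of the queries along a slow Gaussian envelope. At each order in the overall strength $\lambda$, up to a logarithmic order, the component of the final state orthogonal to $\Omega$ is then extremely small.

Second, we show that this remains true for the actual state when $\lambda$ is as large as $1/\mathrm{polylog}(d/\varepsilon)$. This is the main difficulty, since the coefficient of $\lambda^n$ in the state can have size $d^{n/2}$ or more. We expand the logarithm of the wave function instead. Its coefficients are built by substituting gradients of $F$ into higher derivatives of $F$.

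A bound on the operator norm of the Hessian does not keep those gradients inside the domain of analyticity. But if $F$ is even, they are centered functions of Gaussian variables with small Jacobian, and the Maurey–Pisier inequality keeps them inside with high probability. The intermediate states are far from $\Omega$, so we carry these estimates along the probability flow of the wave function.

Third, the acquired phase is a polynomial in $\lambda$ whose linear coefficient is proportional to $\mathbb EF$. A short product of such circuits and their inverses isolates that coefficient exactly.

### 1.3 Comparison with Zhang-Shao's algorithm

**Similarity.** Both algorithms use analyticity to reduce to logarithmic degree, and an average over roots of unity to select one spectral component. Both end by reading a linear phase with the quantum Fourier transform.

**Difference 1: Oracle settings.** The algorithm of [1] rotates the argument of $f$, so it evaluates $f$ at complex points. We rotate the quantum state and query only real points. This is why our terms fail to commute.

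**Difference 2: The classical competitor.** One classical gradient query solves the gradient problem in [1]. For our problem, no oracle for derivatives of fixed order removes the separation.

The two methods can also be combined. Our circuit does not depend on $f$, so it can run in superposition over a parameter $y$. It then gives a phase oracle for $y\mapsto I(f(\cdot,y))$, which is the kind of input required in [1, 3].

### 1.4 Relevant previous results

Novak [7] and Heinrich [8] determined the quantum complexity of integration on Hölder and Sobolev classes, where the gain over randomized algorithms is polynomial. Variance-dependent estimators appear in [4, 5], and multivariate ones in [9]. For the related problem of log-concave normalizing constants, [10] proves a nearly linear classical lower bound in $d$, and [11] gives polynomial quantum speedups.

Several of our tools come from physics. Averaging by pulses is the principle of dynamical decoupling [12] and Hamiltonian reshaping [13]. Adding many local phases at once is standard in distributed sensing [14], and this idea already suggests the case $k=1$ of Theorem 1.4. Expansions whose small parameter is independent of the system size appear in Floquet theory [15] and in the many-body adiabatic theorem [16].

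The closest algorithmic works are those of Shin and Tong [17] and Shin, Lee, Marvian and Tong [18]. They learn Hamiltonians from engineered eigenphases and local transition energies, and [17] also uses extrapolation. Lemma 5.1 is a variant of a commutator bound of Kuwahara [19], who assumes a bound on the sum of the interaction norms at each site. The size-independent estimates in these works rely on locality, which Theorem 1.2 does not assume. The probability flow in Section 4.3 is Madelung's [20].

### 1.5 Outline of the paper

Section 2 fixes the oracles and recalls facts about Gaussian measures. Section 3 defines the circuit and reduces integration to a single estimate. Sections 4 and 5 prove this estimate for Gaussian and product measures, respectively. Section 6 contains the lower bounds, and Appendix A proves a technical lemma.

## 2 Preliminaries

**Notation.** We write $|x|$ for the Euclidean norm, $x\cdot y=\sum_jx_jy_j$ without complex conjugation, and $DV$ for the Jacobian of $V$. The $L^q$ norm is $\|\cdot\|_q$. The letters $C,c$ denote positive absolute constants. Algorithms succeed with probability at least $2/3$.

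Dividing by $L$, we assume in the proofs that $L=1$ and $\varepsilon\le1$. We fix
$$P=\lceil C_0\log(d/\varepsilon)\rceil,$$
where the constant $C_0$ is chosen last. A quantity is *negligible* if it is at most $(dP)^C2^{-cP}$, with $C,c$ independent of $C_0$. Taking $C_0$ large makes it smaller than any prescribed power of $\varepsilon/(dP)$.

### 2.1 Description of oracles

An *$\eta$-accurate binary oracle* maps $|x\rangle|0\rangle$ to $|x\rangle|\tilde f(x)\rangle$, where $|\tilde f-f|\le\eta$. Two calls implement the *fractional phase query*
$$|a\rangle|x\rangle\mapsto e^{ia\tilde f(x)}|a\rangle|x\rangle,\qquad |a|\le1 .$$
Our upper bounds use only fractional phase queries.

**Lemma 2.1** (Phase estimation; [3, Theorem 5.1] in dimension one). *Let $m\in\mathbb R$, with a known bound on $|m|$. One can estimate $m$ up to error $\varepsilon$, with probability $0.9$, using $O(1)$ applications of $|\theta\rangle\mapsto e^{i\theta m}|\theta\rangle$. Here $\theta$ ranges over a finite subset of $[-8\pi/\varepsilon,8\pi/\varepsilon]$.*

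### 2.2 Gaussian analysis

We use the following standard facts [21]. Let $g\sim\gamma$. On $L^2(\gamma)$, the operator $N=-\Delta+x\cdot\nabla$ multiplies each Hermite polynomial by its degree. It satisfies $\nabla N=(N+1)\nabla$. The Poincaré inequality states that $\|u-\mathbb Eu\|_2\le\|\nabla u\|_2$.

For a polynomial $u$, Mehler's formula gives
$$e^{-itN}u(x)=\mathbb E\,u\big(e^{-it}x+\sqrt{1-e^{-2it}}\,g\big). \tag{2.1}$$
If $\deg u\le n$, then
$$\|u\|_4\le3^{n/2}\|u\|_2,\qquad \|\nabla u\|_2\le\sqrt n\,\|u\|_2,\qquad |u(x)|\le(d+1)^{n/2}(1+|x|)^n\|u\|_2. \tag{2.2}$$
The last bound follows from Cauchy–Schwarz and the estimate $|h_j(t)|\le(1+|t|)^j$ for normalized Hermite polynomials.

A symmetric convex body with $\gamma(K)\ge1/2$ contains the Euclidean ball of radius $1/2$, since otherwise it lies in a slab of measure less than $1/2$. Gaussian isoperimetry then gives
$$\Pr[\|g\|_K>1+2t]\le e^{-t^2/2},\qquad \big\|\,\|g\|_K\big\|_q\le C\sqrt q\quad(q\ge2). \tag{2.3}$$

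**Lemma 2.2.** *Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$, and let $X:\mathbb R^n\to\mathbb C^d$ be an odd polynomial map. For $2\le q<\infty$,*
$$\big\|\,\|X(\xi)\|_K\big\|_q\le C\sqrt q\,\big\|\,\|DX(\xi)\|\,\big\|_q .$$
*The same holds for $|X(\xi)|$, with $\sqrt{dq}$ in place of $\sqrt q$.*

*Proof.* We have $\mathbb EX=0$. The Maurey–Pisier inequality [22, Theorem 2.2] states that, for convex $\Psi$ and an independent copy $\xi'$ of $\xi$,
$$\mathbb E\,\Psi(X-\mathbb EX)\le\mathbb E\,\Psi\big(\tfrac\pi2DX(\xi)\xi'\big).$$
Given $\xi$, the real and imaginary parts of $DX(\xi)\xi'$ are centered Gaussians with covariance at most $\|DX(\xi)\|^2I$. By Jensen's inequality, their norms have moments at most those of $\|DX(\xi)\|\,\|g\|_K$. Now use (2.3). For the last claim, take $K$ to be the ball of radius $\sqrt{2d}$. ∎

## 3 Quantum spectral method for integration

Let $\mu$ be a probability measure, and let $\Omega\in L^2(\mu)$ be the constant function $1$. Let $N$ be a self-adjoint operator with spectrum in $\{0,1,2,\dots\}$ and kernel spanned by $\Omega$. Write $\mathcal P_n$ for the sum of its eigenspaces with eigenvalue at most $n$.

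Given a positive integer $k$, set
$$M=kP+1,\quad \omega=e^{2\pi i/M},\quad \tau=MP^4,\quad J=2MP^6,\quad c_j=\frac{e^{-j^2/2\tau^2}}{\sqrt{2\pi}\,\tau}\quad(|j|\le J).$$
The total weight $\alpha=\sum_jc_j$ lies in $[1/2,2]$. We view a real function $f$ as a multiplication operator and put $f_j=\omega^{jN}f\omega^{-jN}$. Our basic circuit is
$$W(\lambda)=e^{i\lambda c_Jf_J}\cdots e^{i\lambda c_{-J}f_{-J}}
=e^{i\lambda c_Jf}\,\omega^{-N}\,e^{i\lambda c_{J-1}f}\cdots\omega^{-N}\,e^{i\lambda c_{-J}f}. \tag{3.1}$$
It makes $2J+1$ queries. The next lemma explains the choice of weights.

**Lemma 3.1** (Cancellation). *Let $v_{\mathbf j}\in\mathcal P_{M-1}$, for $\mathbf j\in\mathbb Z^n$, satisfy $\|v_{\mathbf j}\|_2\le B$ and $v_{\mathbf j+(1,\dots,1)}=\omega^Nv_{\mathbf j}$. Then $v=\sum_{\mathbf j\in[-J,J]^n}c_{j_1}\cdots c_{j_n}v_{\mathbf j}$ satisfies*
$$\|v-\mathbb Ev\|_2\le4^nBe^{-P^4}.$$

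*Proof.* For $s\in\mathbb C$ and all $j\in\mathbb Z$, let $c_j(s)=e^{-(j-s)^2/2\tau^2}/(\sqrt{2\pi}\tau)$. On the strip $|\mathrm{Im}\,s|\le\tau$,
$$\sum_j|c_j(s)|\le e^{1/2}\Big(1+\frac1{\sqrt{2\pi}\tau}\Big)\le2 .$$
Hence
$$w(s)=\sum_{\mathbf j\in\mathbb Z^n}c_{j_1}(s)\cdots c_{j_n}(s)\,(v_{\mathbf j}-\mathbb Ev_{\mathbf j})$$
is analytic and bounded by $2^nB$ there. It satisfies $w(s+1)=\omega^Nw(s)$, so it has period $M$.

Only the eigenvalues $1,\dots,M-1$ of $N$ occur in $w(s)$. Therefore $\sum_{j=0}^{M-1}w(s+j)=0$, and the zeroth Fourier coefficient of $w$ vanishes. Shifting the contour bounds the $l$-th coefficient by $2^nBe^{-2\pi|l|\tau/M}$. Summing over $l\ne0$ gives $\|w(0)\|_2\le2^nBe^{-P^4}$.

Finally, $\sum_{|j|>J}c_j(0)\le e^{-P^4}$. So restricting the indices to $[-J,J]$ changes $w(0)$ by at most $n2^{n-1}Be^{-P^4}$. ∎

Phases can be added and subtracted by composing circuits. We therefore need a differentiation formula with coefficients $\pm1$.

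**Lemma 3.2.** *There are points $-1=y_0<\dots<y_n=1$ with $n\le P$, signs $e_j\in\{\pm1\}$, and a number $h\ge1/P$ such that every polynomial $\Theta$ of degree at most $P$ satisfies*
$$\sum_{j=1}^ne_j\big(\Theta(y_j)-\Theta(y_{j-1})\big)=h\,\Theta'(0).$$

*Proof.* Let $u_*$ minimize $\int_{-1}^1|u|$ among real polynomials of degree less than $P$ with $u(0)=1$, and let $h$ be the minimum. By optimality, $\int\mathrm{sgn}(u_*)u=0$ whenever $\deg u<P$ and $u(0)=0$. So $\int\mathrm{sgn}(u_*)u=h\,u(0)$ for all $u$ of degree less than $P$. Take $u=\Theta'$, and let the interior points $y_j$ be the sign changes of $u_*$.

The trigonometric polynomial $u_*(\sin t)\cos t$ has degree at most $P$ and value $1$ at $0$. Each of its Fourier coefficients is at most $h/\pi$ in absolute value. Thus $h\ge\pi/(2P+1)\ge1/P$. ∎

**Proposition 3.3.** *Let $m\in\mathbb R$, with a known bound on $|m|$, and let $(dP)^{-C}\le\lambda_0\le1$. Suppose there is a real polynomial $\Theta$ of degree at most $P$, with $\Theta'(0)=\alpha m$, such that*
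$$\|W(\lambda)\Omega-e^{i\Theta(\lambda)}\Omega\|_2\ \text{ is negligible for all real }|\lambda|\le\lambda_0. \tag{3.2}$$
*Then $m$ can be estimated up to error $\varepsilon$ with $O(kP^9/(\lambda_0\varepsilon))$ queries of accuracy $c\varepsilon/P^2$.*

*Proof.* For $|s|\le\lambda_0$, define
$$U(s)=\prod_j\big(W(sy_j)W(sy_{j-1})^{-1}\big)^{e_j}.$$
By Lemma 3.2, $U(s)\Omega=e^{ih\alpha sm}\Omega$ up to negligible error. Let $n_0=\lceil8\pi/(\varepsilon h\alpha\lambda_0)\rceil$. Controlled on $\theta$, apply $U(s)^{n_0}$ to $\Omega$ with $s=\theta/(n_0h\alpha)$. This implements the map in Lemma 2.1 with negligible error, using $O(n_0PJ)$ queries.

The absolute strengths of these queries sum to at most $2Pn_0|s|\alpha=O(P^2/\varepsilon)$. An oracle error of $c\varepsilon/P^2$ therefore changes the final state by $O(c)$. ∎

## 4 Quantum algorithm for Gaussian integration

We now prove (3.2) in the setting of Problem 1.1. We choose the constant in that problem so that $\rho\ge P^4$.

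Replace $f(x)$ by $\frac12(f(x)+f(-x))-f(0)$. This preserves the hypotheses, shifts $I(f)$ by $f(0)$, and triples the number of queries. The value $f(0)$ is obtained separately, by one binary query or by phase estimation. So we assume that $f$ is even and $f(0)=0$.

Let $f^{(m)}$ be the homogeneous part of degree $m$. Cauchy's inequality gives
$$\|\mathbf H_{f^{(m)}}(z)\|\le(\|z\|_K/\rho)^{m-2},\qquad |f^{(m)}(z)|\le|z|^2(\|z\|_K/\rho)^{m-2}. \tag{4.1}$$
Take $k=P$ and $F=\sum_{m\le P}f^{(m)}$. Then
$$|f(x)-F(x)|\le2^{2-P}|x|^2\qquad\text{if }\|x\|_K\le\rho/2. \tag{4.2}$$
By (2.3) and (4.1), $\|F\|_2\le Cd$. Also $|f(x)|\le|x|^2/2$ on $\rho K$. Together with (2.3) and (4.2), these bounds show that $|I(f)-\mathbb EF|$ is negligible.

### 4.1 A norm on polynomial vector fields

Let $\mathcal X$ be the class of odd polynomial maps $X:\mathbb R^n\to\mathbb C^d$, with $n$ arbitrary. We regard them as functions of a standard Gaussian vector. For $0\le s\le1/2$, let $|X|_s$ be the $L^{1/s}$ norm of $\|DX\|$. This is nonincreasing in $s$, and $|g|_0=1$.

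Write an odd polynomial vector field $V:\mathbb C^d\to\mathbb C^d$ as
$$V(x)=\sum_{m\text{ odd}}V^{(m)}[x,\dots,x],$$
where $V^{(m)}$ is symmetric and $m$-linear.

**Definition 4.1.** For $b\ge0$, let $[V^{(m)}]_b$ be the least constant such that
$$\big|V^{(m)}[X_1,\dots,X_m]\big|_{b+s_1+\dots+s_m}\le[V^{(m)}]_b\prod_{i=1}^m|X_i|_{s_i}$$
for all $X_i\in\mathcal X$ on a common Gaussian space and all $s_i\ge0$ with $b+\sum_is_i\le1/2$. For $R\ge1$, put
$$[V]_{b,R}=\sum_mR^{m-1}[V^{(m)}]_b .$$

The parameter $b$ records a loss of integrability. The norm $[V]_{b,R}$ is nonincreasing in $b$, nondecreasing in $R$, and unchanged when the coefficients of $V$ are conjugated. Set $\beta=1/(2P^4)$.

**Lemma 4.2.** *Let $V,V'$ be odd polynomial vector fields of degree at most $P^2$.*

1. $[\nabla F]_{\beta,2P+3}\le2$.
2. $[DV\,V']_{b+b',R}\le P^2\,[V]_{b,R}\,[V']_{b',R}$.
3. *For real $t$, $[e^{-itN}V]_{b,R}\le3[V]_{b,R+2}$, where $N$ acts on each component.*
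4. *Let $X\in\mathcal X$ satisfy $|X|_{P\beta}\le2$. For $j=1,2$,*
$$\Big\|\sup_{|v|\le1}\|D^jV(X+v)\|\Big\|_P\le P^{2j}[V]_{P\beta,3}.$$
*For $j=0$, the same holds with $(dP)^C$ in place of $P^{2j}$.*

The proof is in Appendix A. The dimension appears only in the case $j=0$.

### 4.2 The logarithm of the state

We view (3.1) as an evolution on $[0,T]$, with $T=4\pi J/M=8\pi P^6$. At time $t_j=2\pi(j+J)/M$ the state is multiplied by $e^{i\lambda c_jf}$. Between these times it obeys $i\partial_t\psi=N\psi$. Values at time $T$ are taken after the last query.

If $\psi=e^S$, the equation becomes $i\partial_tS=NS-\nabla S\cdot\nabla S$. With $F$ in place of $f$, its formal solution $\sum_{n\ge1}\lambda^nS_n$ is given by
$$S_1(t)=i\sum_{t_j\le t}c_je^{-i(t-t_j)N}F,\qquad
S_n(t)=i\int_0^te^{-i(t-s)N}\sum_{a+b=n}V_a(s)\cdot V_b(s)\,ds, \tag{4.3}$$
where $V_n=\nabla S_n$. Each $S_n(t)$ is an even polynomial of degree at most $nP$.

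Define the truncations
$$S_t=\sum_{n\le P}\lambda^nS_n(t),\qquad V_t=\nabla S_t,\qquad u_t=\sum_{n\le P}\lambda^nu_n(t),\qquad u_n=2\,\mathrm{Im}\,V_n,$$
where the imaginary part is taken coefficientwise. Between queries,
$$i\partial_tS_t=NS_t-V_t\cdot V_t+r_t,\qquad r_t=\sum_{a,b\le P<a+b}\lambda^{a+b}\,V_a(t)\cdot V_b(t). \tag{4.4}$$

Put $A=288TP^2$ and $\lambda_0=1/(8A)$.

**Lemma 4.3.** *For $n\le P$ and $t\in[0,T]$, we have $[V_n(t)]_{n\beta,3}\le12A^{n-1}$. Consequently, for complex $|\lambda|\le2\lambda_0$,*
$$[V_t]_{P\beta,3}\le4/A,\qquad [u_t]_{P\beta,3}\le8/A .$$

*Proof.* Let $R_n=2(P-n)+3$ and $v_n=\sup_t[V_n(t)]_{n\beta,R_n}$. Parts 1 and 3 of Lemma 4.2 give $v_1\le6\alpha\le12$. For $n\ge2$, differentiating (4.3) gives
$$V_n(t)=2i\int_0^te^{-i(t-s)(N+1)}\sum_{a+b=n}DV_a(s)\,V_b(s)\,ds .$$
Since $R_n+2\le R_a,R_b$, parts 2 and 3 give $v_n\le6TP^2\sum_{a+b=n}v_av_b$. This is the Catalan recursion, so $v_n\le12(4\cdot12\cdot6TP^2)^{n-1}$. Summing a geometric series gives the last claim. ∎

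At the final time, the logarithm is almost constant.

**Lemma 4.4.** *There is a polynomial $Q$ of degree at most $P$, with $Q'(0)=i\alpha\,\mathbb EF$, such that*
$$|S_T(x)-Q(\lambda)|+|V_T(x)|\le2^{-P}$$
*whenever $|\lambda|\le1$ and $|x|\le(dP)^C$.*

*Proof.* As formal power series, $\exp(\sum_n\lambda^nS_n(T))=1+\sum_n\lambda^n\psi_n$, where
$$\psi_n=i^n\sum_{-J\le j_1\le\dots\le j_n\le J}\frac{c_{j_1}\cdots c_{j_n}}{\mathbf j!}\,F_{j_n}\cdots F_{j_1}\Omega .$$
Here $\mathbf j!$ is the product of the factorials of the multiplicities in $\mathbf j$. Indeed, both sides solve the same linear evolution, order by order.

For $n\le P$, the polynomial $F_{j_n}\cdots F_{j_1}\Omega$ has degree at most $P^2=M-1$. By Hölder's inequality and (2.2), its $L^2$ norm is at most $(3^{P^2/2}\|F\|_2)^n\le e^{O(P^3)}$. Lemma 3.1 and (2.2) now give, on the stated ball,
$$|\psi_n|\le e^{O(P^3)},\qquad |\psi_n-\mathbb E\psi_n|+|\nabla\psi_n|\le e^{O(P^3)-P^4}.$$
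Taking the formal logarithm,
$$S_n(T)=\sum_l\frac{(-1)^{l-1}}l\sum_{n_1+\dots+n_l=n}\psi_{n_1}\cdots\psi_{n_l},$$
a sum of at most $2^n$ terms. Define $Q$ by replacing every $\psi_a$ in $S_T$ with $\mathbb E\psi_a$. The resulting error and its gradient are at most $e^{O(P^3)-P^4}$. Finally, $\mathbb E\psi_1=i\alpha\,\mathbb EF$. ∎

### 4.3 From the formal series to the true state

The function $e^{S_t}$ need not be square integrable. We will cut it off to a region that moves with the velocity field $u_t$.

**Proposition 4.5.** *For real $|\lambda|\le\lambda_0$, the norm $\|W(\lambda)\Omega-e^{i\,\mathrm{Im}\,Q(\lambda)}\Omega\|_2$ is negligible.*

*Proof.* **Step 1: Approximate trajectories.** Let $\Phi_{t,s}$ be the flow of $u$ from time $s$ to time $t$. On any bounded set, it exists and is analytic in $\lambda$ for sufficiently small $|\lambda|$. Since $\partial_s\Phi_{t,s}=-D\Phi_{t,s}\,u_s$, its Taylor coefficients in $\lambda$ are $Y_0(x)=x$ and
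$$Y_n(t,s)=\int_s^t\sum_{a=1}^nDY_{n-a}(t,s')\,u_a(s')\,ds'\qquad(1\le n\le P).$$
These are odd polynomial fields of degree at most $nP$. By Lemmas 4.2 and 4.3, the numbers $y_n=\sup_{s\le t}[Y_n(t,s)]_{n\beta,3}$ satisfy
$$y_0=1,\qquad y_n\le\tfrac1{12}\sum_{a=1}^nA^ay_{n-a}.$$
Hence $y_n\le(2A)^n$.

Define $X_t=\sum_{n\le P}\lambda^nY_n(t,0)$, viewed as a function of $x\sim\gamma$. For complex $|\lambda|\le2\lambda_0$ we have $|X_t|_{P\beta}\le2$. So Lemma 4.2(4) applies to $X_t$, and in particular $\|u_t(X_t)\|_2\le(dP)^C$.

By the forward equation for the flow, $\partial_tX_t$ is the truncation at order $P$ of the polynomial $\lambda\mapsto u_t(X_t)$. Cauchy's inequality on $|\lambda|=2\lambda_0$ therefore bounds the defect $E_t=\partial_tX_t-u_t(X_t)$ by
$$\|E_t\|_2\le(dP)^C2^{-P}\qquad(|\lambda|\le\lambda_0). \tag{4.5}$$

From now on $\lambda$ is real and $|\lambda|\le\lambda_0$. Let $B_t(x)$ be the real unit ball around $X_t(x)$. Applying Lemmas 4.2(4) and 4.3 to each factor in (4.4) gives
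$$\Big\|\sup_{B_t}|r_t|\Big\|_2\le(dP)^C8^{-P}. \tag{4.6}$$

**Step 2: Good initial points.** For a time-dependent field $a$, put
$$a^*(x)=\Big(T\int_0^T\sup_{B_t(x)}|a_t|^2\,dt\Big)^{1/2},$$
using the operator norm for derivatives. Then $\int_0^T\sup_{B_t}|a_t|\,dt\le a^*$. For $q\ge2$, Minkowski's inequality gives $\|a^*\|_q\le T\sup_t\|\sup_{B_t}|a_t|\|_q$. Define $E^*$ in the same way from $|E_t(x)|$.

Let $\mathcal G$ be the set of $x$ satisfying
$$(Du)^*\le1,\qquad |x|+V^*+(D^2u)^*\le(dP)^C,$$
$$E^*+r^*\le2^{-P/2},\qquad \max_j\|X_{t_j}\|_K\le\rho/4 .$$
Then $\gamma(\mathcal G^c)$ is negligible, by Markov's inequality. For the first condition, we use
$$\|(Du)^*\|_P\le8TP^2/A=1/36 .$$
For the second, we use the $L^P$ bounds in Lemma 4.2(4). For the third, we use (4.5) and (4.6). For the fourth, we use Lemma 2.2 with $q=P$ and a union bound over $j$.

Let $\mathcal G'$ be the open $1/4$-neighborhood of $\mathcal G$, and write $\Phi_t=\Phi_{t,0}$. Suppose $x\in\mathcal G$ and $|x'-x|<1/4$. As long as $\Phi_t(x')$ stays in $B_t(x)$, Grönwall's inequality gives
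$$|\Phi_t(x')-X_t(x)|\le e\,(1/4+2^{-P/2})<1 .$$
So the true trajectory exists on $[0,T]$ and never leaves $B_t(x)$.

It follows that $\Phi_t$ is a diffeomorphism from $\mathcal G'$ onto an open subset of a ball of radius $(dP)^C$. By the variational equations, $D\Phi_t$ and its inverse have norm at most $e$. The second derivatives of $\Phi_t$ and $\Phi_t^{-1}$ are at most $(dP)^C$.

**Step 3: Transport of mass.** Write $\gamma(x)$ also for the Gaussian density. For $x\in\mathcal G'$, define
$$m_t(x)=\big|e^{S_t(\Phi_tx)}\big|^2\,\frac{\gamma(\Phi_tx)}{\gamma(x)}\,\det D\Phi_t(x).$$
Queries do not change $m_t$, since they add an imaginary function to $S_t$. Between queries, evaluating at $y=\Phi_tx$ and using (4.4),
$$\partial_t\log m_t=2\,\mathrm{Re}\,\partial_tS_t+2\,\mathrm{Re}\,V_t\cdot u_t-y\cdot u_t+\mathrm{div}\,u_t=2\,\mathrm{Im}\,r_t .$$
Thus $m_t\le2$. In other words, on $\Phi_t(\mathcal G')$ the measure $|e^{S_t}|^2\gamma$ is at most twice the image of $\gamma$ under $\Phi_t$.

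**Step 4: An approximate solution.** By mollification, choose a smooth function $0\le\chi_0\le1$ that equals $1$ near $\mathcal G$, has compact support in $\mathcal G'$, and has first and second derivatives at most $d^C$. Let $\chi_t=\chi_0\circ\Phi_t^{-1}$, extended by zero, and put $\phi_t=\chi_te^{S_t}$.

Since $\partial_t\chi_t=-u_t\cdot\nabla\chi_t$, between queries we have
$$(i\partial_t-N)\phi_t=e^{S_t}\big(\chi_tr_t-N\chi_t+(2V_t-iu_t)\cdot\nabla\chi_t\big).$$
Inside the parentheses, the terms with derivatives of $\chi_t$ are supported in $\Phi_t(\mathcal G'\setminus\mathcal G)$ and are at most $(dP)^C(1+|V_t|)$. By Step 3 and Cauchy–Schwarz in $t$,
$$\int_0^T\|(i\partial_t-N)\phi_t\|_2\,dt\le\sqrt2\cdot2^{-P/2}+(dP)^C\gamma(\mathcal G^c)^{1/2},$$
which is negligible.

At time $t_j$, the function $\phi_t$ is multiplied by $e^{i\lambda c_jF}$. Its support lies in
$$\{x:\ \|x\|_K\le\rho/4+2,\ \ |x|\le(dP)^C\}. \tag{4.7}$$
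On this set $|f-F|$ is negligible, by (4.2). The initial error $\|\chi_0-1\|_2$ is also negligible. The true evolution is unitary, so Duhamel's formula shows that $\|W(\lambda)\Omega-\phi_T\|_2$ is negligible.

**Step 5: The final state.** We have $\nabla\phi_T=e^{S_T}\nabla\chi_T+\phi_TV_T$. The first term has negligible norm by Step 3, and the second by Lemma 4.4. By the Poincaré inequality, $\phi_T$ is within negligible distance of a constant $a$. Since $W(\lambda)\Omega$ is a unit vector, $\big||a|-1\big|$ is negligible.

By Step 3, $\phi_T$ has negligible mass outside $\Phi_T(\mathcal G)$. Hence $\gamma(\Phi_T(\mathcal G))\ge1/2$. On this set $\phi_T=e^{S_T}$, so it contains a point where $|e^{S_T}-a|$ is negligible. Lemma 4.4 now shows that $|e^{Q(\lambda)}-a|$ is negligible. Since $|a|$ is negligibly close to $1$, we may drop the real part of $Q(\lambda)$. ∎

**Theorem 4.6** (Gaussian integration). *Problem 1.1 can be solved with $O\big(\frac L\varepsilon\log^{18}\frac{dL}\varepsilon\big)$ quantum queries of accuracy $c\varepsilon/\log^2\frac{dL}\varepsilon$.*

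*Proof.* Proposition 4.5 gives (3.2) with $\Theta=\mathrm{Im}\,Q$ and $m=\mathbb EF$. Apply Proposition 3.3 with accuracy $\varepsilon/3$, $k=P$ and $\lambda_0^{-1}=O(P^8)$. Recall that $|I(f)-\mathbb EF|$ is negligible.

It remains to make the registers finite. The proof used the oracle only on the set (4.7), near which $|\nabla f|\le(dP)^C$. We may therefore round each query point to a grid of mesh $2^{-P}$, and apply no phase outside a large box. The query register then holds one of finitely many cell labels, and the position within a cell is workspace. With finitely many labels and queries, all reachable states lie in a finite-dimensional space independent of the oracle. ∎

## 5 Quantum algorithm for product measures

Let $\mu=\mu_1\otimes\dots\otimes\mu_d$ be a product measure on a finite set. Let $\mathbb E_j$ denote averaging over coordinate $j$, and put $N=\sum_j(I-\mathbb E_j)$. Then $\mathcal P_n$ is the space of functions of order $n$, and $\omega^N$ is a tensor product of one-coordinate unitaries.

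Call an operator *$n$-local* if it is a sum of operators that each act on at most $n$ coordinates. Such an operator maps $\Omega$ into $\mathcal P_n$.

**Lemma 5.1.** *Let $f$ have order $k$ and differences bounded by $1$. If $B$ is $n$-local, then $[f_j,B]$ is $(n+k)$-local and $\|[f_j,B]\|\le n\|B\|$.*

*Proof.* Conjugation by $\omega^N$ preserves locality, so we may take $j=0$. The first claim is clear.

The matrix entry $B_{xy}$ vanishes unless $x$ and $y$ differ in at most $n$ coordinates. In that case $|f(x)-f(y)|\le n$. So for unit vectors $v,w$, the function
$$t\mapsto\langle v,e^{itf}Be^{-itf}w\rangle$$
is an exponential sum with frequencies in $[-n,n]$. It is bounded by $\|B\|$ on $\mathbb R$. Bernstein's inequality [23] bounds its derivative at $0$ by $n\|B\|$. ∎

**Theorem 5.2** (Product measures). *Let $f$ have order $k\le d$ and differences bounded by $L$, and let $\varepsilon\le L$. Then $\mathbb E_\mu f$ can be estimated up to error $\varepsilon$ with $O\big(\frac{k^2L}\varepsilon\log^9\frac{dL}\varepsilon\big)$ quantum queries of accuracy $c\varepsilon/\log^2\frac{dL}\varepsilon$.*

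*Proof.* After scaling and subtracting the value at one point, $L=1$ and $|f|\le d$. Differentiating (3.1) gives $W'(\lambda)=iW(\lambda)\sum_{p\ge0}\lambda^pG_p$, where
$$G_p=(-i)^p\sum_{j_0>j_1\ge\dots\ge j_p}\frac{c_{j_0}\cdots c_{j_p}}{\mathbf j!}\,[f_{j_p},[\dots[f_{j_1},f_{j_0}]\dots]].$$
Each $G_p$ is Hermitian. By Lemma 5.1, each nested commutator is $(p+1)k$-local and has norm at most $p!\,k^pd$. The weights sum to at most $\alpha^{p+1}/p!$. Hence $\|G_p\|\le2d(2k)^p$.

Let $\lambda_0=1/(4k)$ and $|\lambda|\le\lambda_0$. The terms with $p\ge P$ have total norm at most $4d\,2^{-P}$. For $p<P$, Lemma 3.1 gives
$$|\lambda|^p\,\big\|G_p\Omega-\langle\Omega,G_p\Omega\rangle\Omega\big\|_2\le4\,p!\,d\,e^{-P^4}.$$
Define
$$\Theta(\lambda)=\sum_{p<P}\frac{\lambda^{p+1}}{p+1}\langle\Omega,G_p\Omega\rangle .$$
Then the derivative of $e^{-i\Theta(\lambda)}W(\lambda)\Omega$ has negligible norm, and $\Theta'(0)=\alpha\,\mathbb E_\mu f$. Integrating from $0$ proves (3.2), and Proposition 3.3 applies. ∎

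**Corollary 5.3** (Integration over the cube). *Let $0<r\le1$ and $\varepsilon\le L$. Suppose $f$ is analytic with $|f|\le\kappa$ on the polydisc of radius $1+r$, and is real with $|\partial_jf|\le L$ on $[-1,1]^d$. Its mean over $[-1,1]^d$ can be estimated up to error $\varepsilon$ with*
$$\frac{L}{r^2\varepsilon}\,\mathrm{polylog}\frac{d(L+\kappa)}{r\varepsilon}$$
*quantum queries.*

*Proof.* Replace the cube by a midpoint grid of mesh $c\varepsilon/(dL)$, which changes the mean by at most $c\varepsilon$.

By Cauchy's inequality, the homogeneous part of degree $m$ is at most $\kappa(1+r)^{-m}$ on the cube. So the Taylor polynomial $F$ of degree $k=O(r^{-1}\log(2+\kappa/r\eta))$ is uniformly $\eta$-close to $f$. It has order at most $\min\{k,d\}$ and differences bounded by $2L+2\eta$. An oracle for $f$ is an $\eta$-accurate oracle for $F$. Apply Theorem 5.2 with $\eta=c\varepsilon/\log^2(dL/\varepsilon)$. ∎

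## 6 Lower bounds analysis

We keep $L=1$. The classical bound combines independent blocks, as in [10], with the Gaussian conditioning argument familiar from matrix-vector query lower bounds [24].

**Proposition 6.1** (Classical lower bound). *Fix an integer $q\ge0$ and numbers $\zeta,p>0$, and let $d^{-p}\le\varepsilon\le1$. Suppose a query at $z\in\mathbb C^d$ returns all partial derivatives of $f$ of order at most $q$, exactly. Then a randomized algorithm needs $\Omega((d/\varepsilon^2)^{1-\zeta})$ queries for Problem 1.1, with $K$ a known cube and $\rho$ at its least allowed value. The same bound holds for the problem in Corollary 5.3, with $r=1$ and $\kappa=d$.*

*Proof.* Let $w$ be a large fixed integer. For an integer $b$ chosen below, put $m=b^w$ and $n=\lfloor d/(wb)\rfloor$. Select $n$ disjoint blocks of variables, each of the form $x=(x_1,\dots,x_w)\in(\mathbb R^b)^w$. Define
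$$\varphi(x)=\frac{x_1\otimes\dots\otimes x_w}{\sqrt m},\qquad f=a\sum_{l=1}^n\varphi(x^l)^TA_l\,\varphi(x^l),$$
where $x^l$ is the $l$-th block. The $A_l$ are independent $m\times m$ matrices with independent standard Gaussian entries.

*The function is admissible.* By a net argument, with probability $0.99$ every $A_l$ has norm $O_w(\sqrt{b+\log d})$ as a $2w$-linear form on $\mathbb C^b$. Both problems concern a polydisc of some radius $R\le\mathrm{polylog}(d)$. On the polydisc of radius $R+1$, each summand of $f$ is at most
$$O_w\big(a(R+1)^{2w}\sqrt{b+\log d}\big).$$
Cauchy's inequality gives the same bound for its first and second partial derivatives at radius $R$. The Hessian is block diagonal, with blocks of size $wb$. So all hypotheses hold for a suitable $a=1/(b^2\,\mathrm{polylog}(d))$.

*The integral remains uncertain.* In both problems, the coordinates are independent and centered, with a common variance $\nu\in[1/3,1]$. The integral therefore equals
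$$\frac{a\nu^w}m\sum_l\mathrm{Tr}\,A_l .$$
The answer to a query is determined by the products of each $A_l$ with the real and imaginary parts of the derivatives of $\varphi$ of order at most $q$. These are at most $2(wb+1)^q$ vectors per block. We reveal all these products to the algorithm.

Suppose it makes at most $m/(4(wb+1)^q)$ queries. By induction and rotation invariance, conditioned on the transcript, the $A_l$ remain independent standard Gaussians on the orthogonal complements of the queried vectors. These complements have dimension at least $m/2$. So the integral is conditionally Gaussian, with variance at least
$$\frac{a^2\nu^{2w}n}{2m}\ge\frac{d}{b^{w+5}\,\mathrm{polylog}(d)} .$$

Take the largest $b$ for which the right side is at least $100\varepsilon^2$. For large $w$ and $d$, we have $1\le b\le d/w$. The algorithm then succeeds with probability at most $0.08$, whereas a correct algorithm succeeds with probability at least $0.66$.

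So $\Omega(b^{w-q})$ queries are necessary. Choosing $w$ with $(w-q)/(w+5)>1-\zeta$ completes the proof. ∎

**Proposition 6.2** (Dependence on the order). *Let $0<\eta\le\varepsilon\le c$. In the setting of Theorem 5.2, a quantum algorithm that works for every $\eta$-accurate binary oracle needs*
$$\frac{\min\{k,\sqrt d\}}{\varepsilon\,\mathrm{polylog}(d/\eta)}$$
*queries in the worst case.*

*Proof.* Estimating the mean $\bar z$ of $n$ bits up to a small error $\varepsilon'$ takes $\Omega(\min\{n,1/\varepsilon'\})$ quantum queries [6]. The function $f(x)=z_{x_1}$ therefore settles the case where $\min\{k,\sqrt d\}$ is polylogarithmic.

Otherwise, use the uniform measure on $\{\pm1\}^d$. Put $b=\lceil\log_2(d/\varepsilon)\rceil$ and $\delta=c\eta/(d2^b)$. Take $b$ disjoint groups of $m$ variables, with $m$ odd. Let $s_i$ be the sum of the $i$-th group divided by $\sqrt m$. Then $\Pr[|s_i|\le t]\le Ct$ for all $t>0$.

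Polynomial approximation of the sign function [25] gives a polynomial $u$ of degree $D=O(b\sqrt m\log(1/\delta))$ such that, on $[-2\sqrt m,2\sqrt m]$,
$$0\le u\le1,\qquad u(t)\le\delta\ \text{ for }t\le0,\qquad u(t)\ge1-\delta\ \text{ for }t\ge c/b .$$
By Bernstein's inequality for polynomials, $|u'|\le D/\sqrt m$ on $[-\sqrt m,\sqrt m]$. For bits $z_e$ indexed by $e\in\{\pm1\}^b$, define
$$f_z=a\sum_ez_e\prod_{i=1}^bu(e_is_i),\qquad a=\frac m{8D}.$$
This function has order at most $bD$ and differences bounded by $1$. Its mean is $a\bar z\,(2\,\mathbb Eu(s_1))^b$, and the last factor is a known number in $[1/2,2]$.

Moreover, $f_z$ is within $a2^b\delta\le\eta/2$ of the single term with $e_i=\mathrm{sgn}(s_i)$. So an $\eta$-accurate oracle can be simulated with two queries to $z$. The algorithm thus needs $\Omega(a/\varepsilon)$ queries. Take $m$ as large as the constraints $bm\le d$ and $bD\le k$ allow. ∎

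## 7 Conclusions

We gave quantum algorithms that integrate analytic functions, and functions of low order, with a number of queries polylogarithmic in the dimension. For the same analytic classes, no classical algorithm improves substantially on Monte Carlo, even with free gradients and Hessians. Several questions remain.

- **How much analyticity is needed in the Gaussian case?** Theorem 4.6 requires a complex domain polylogarithmically larger than the bulk of the measure. We do not know whether a strip of constant width in each coordinate suffices under an operator-norm bound on the Hessian.
- **What is the right dependence on the order?** For large $d$, our bounds leave a gap between $k$ and $k^2$.
- **Can the overhead be made practical?** The operations between queries act on one coordinate at a time, but the logarithmic factors are large. Reducing them would be needed for applications in which evaluating the integrand dominates the running time.

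## Appendix A: Proof of Lemma 4.2

**Part 1.** Let $V=\nabla F$. Then $mV^{(m)}[z,\dots,z,\cdot]=\mathbf H_{f^{(m+1)}}(z)$. The polarization constant in degree $n$ is at most $n^n/n!\le e^n$, so (4.1) gives
$$\|V^{(m)}[z_1,\dots,z_{m-1},\cdot]\|\le\frac1m\prod_{i<m}\frac{e\|z_i\|_K}\rho .$$
By the product rule,
$$\big\|D\big(V^{(m)}[X_1,\dots,X_m]\big)\big\|\le\frac1m\sum_i\|DX_i\|\prod_{j\ne i}\frac{e\|X_j\|_K}\rho .$$
Apply Hölder's inequality, with exponent $1/s_i$ for $\|DX_i\|$ and exponent $q_j=1/(s_j+\beta/P)$ for $\|X_j\|_K$. The total loss in the reciprocal exponent is at most $\beta$, since $m\le P$.

Because $2\le q_j\le2P^5$, Lemma 2.2 bounds the $L^{q_j}$ norm of $\|X_j\|_K$ by $CP^{5/2}|X_j|_{s_j}$. Hence
$$[V^{(m)}]_\beta\le(CP^{5/2}/\rho)^{m-1}.$$
As $\rho\ge P^4$ and $P$ is large, the sum with weights $(2P+3)^{m-1}$ is at most $2$.

**Part 2.** The contribution of degrees $m$ and $m'$ to $DV\,V'$ has degree $m+m'-1$. Its multilinear form is the symmetrization of
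$$mV^{(m)}\big[X_1,\dots,X_{m-1},V'^{(m')}[X_m,\dots,X_{m+m'-1}]\big].$$
The inner expression lies in $\mathcal X$, because $m'$ is odd. Applying Definition 4.1 twice bounds this contribution by $m[V^{(m)}]_b[V'^{(m')}]_{b'}$. Multiply by $R^{m+m'-2}$ and sum.

**Part 3.** By (2.1), the image under $e^{-itN}$ of the part of degree $m$ is
$$\sum_{j\text{ odd}}\binom mje^{-itj}(1-e^{-2it})^{(m-j)/2}\;\mathbb E_gV^{(m)}[\underbrace{x,\dots,x}_{j},g,\dots,g].$$
Adjoin $g$ to the Gaussian space. We have $|g|_0=1$, and averaging over $g$ does not increase $|\cdot|_s$, by Jensen's inequality. So each averaged $j$-linear form has norm at most $[V^{(m)}]_b$. The claim follows from
$$\sum_{j\ge1}\binom mjR^{j-1}2^{m-j}\le3(R+2)^{m-1}.$$

**Part 4.** Let $1\le l\le m$, and let $g_1,\dots,g_l$ be new independent Gaussian vectors. Fix the value of $X$, and write
$$B[v_1,\dots,v_l]=V^{(m)}[X,\dots,X,v_1,\dots,v_l].$$
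On unit vectors, a scalar multilinear form is bounded by its Frobenius norm. That norm equals the $L^2$ norm of the form on independent Gaussians. Applying this to the first $l-1$ arguments gives
$$\sup_{|v_i|\le1}|B[v_1,\dots,v_l]|\le\big(\mathbb E\,\|B[g_1,\dots,g_{l-1},\cdot]\|^2\big)^{1/2}.$$
The matrix on the right is the block of the Jacobian of $V^{(m)}[X,\dots,X,g_1,\dots,g_l]$ that corresponds to $g_l$. Since $P\beta+P^2\cdot P\beta\le1/P$, Definition 4.1 and Jensen's inequality bound the $L^P$ norm of the left side by $2^{m-l}[V^{(m)}]_{P\beta}$.

For $j=1,2$, expand $D^jV(X+v)$ in powers of $v$. The part of degree $m\ge j$ contributes at most
$$m^j\sum_i\binom{m-j}i2^{m-j-i}\,[V^{(m)}]_{P\beta}\le P^{2j}\,3^{m-1}[V^{(m)}]_{P\beta}.$$
Summing over $m$ proves these two cases.

For $j=0$, use $|V(X+v)|\le|V(X)|+\sup_{|v'|\le1}\|DV(X+v')\|$. Definition 4.1 gives $|V(X)|_{1/P}\le2[V]_{P\beta,3}$. Lemma 2.2 then bounds the $L^P$ norm of $|V(X)|$ by $C\sqrt{dP}\,[V]_{P\beta,3}$. ∎

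## References

[1] Y. Zhang and C. Shao. Quantum spectral method for gradient and Hessian estimation. arXiv:2407.03833, 2024.

[2] S. P. Jordan. Fast quantum algorithm for numerical gradient estimation. *Physical Review Letters*, 95:050501, 2005.

[3] A. Gilyén, S. Arunachalam, and N. Wiebe. Optimizing quantum optimization algorithms via faster quantum gradient computation. *SODA*, 2019. arXiv:1711.00465.

[4] A. Montanaro. Quantum speedup of Monte Carlo methods. *Proceedings of the Royal Society A*, 471:20150301, 2015.

[5] R. Kothari and R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. *SODA*, 2023.

[6] A. Nayak and F. Wu. The quantum query complexity of approximating the median and related statistics. *STOC*, 1999.

[7] E. Novak. Quantum complexity of integration. *Journal of Complexity*, 17, 2001.

[8] S. Heinrich. Quantum integration in Sobolev classes. *Journal of Complexity*, 19, 2003.

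[9] A. Cornelissen, Y. Hamoudi, and S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. *STOC*, 2022.

[10] R. Ge, H. Lee, and J. Lu. Estimating normalizing constants for log-concave distributions: Algorithms and lower bounds. *STOC*, 2020.

[11] A. M. Childs, T. Li, J.-P. Liu, C. Wang, and R. Zhang. Quantum algorithms for sampling log-concave distributions and estimating normalizing constants. *NeurIPS*, 2022.

[12] L. Viola, E. Knill, and S. Lloyd. Dynamical decoupling of open quantum systems. *Physical Review Letters*, 82:2417, 1999.

[13] H.-Y. Huang, Y. Tong, D. Fang, and Y. Su. Learning many-body Hamiltonians with Heisenberg-limited scaling. *Physical Review Letters*, 130:200403, 2023.

[14] Z. Eldredge, M. Foss-Feig, J. A. Gross, S. L. Rolston, and A. V. Gorshkov. Optimal and secure measurement protocols for quantum sensor networks. *Physical Review A*, 97:042337, 2018.

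[15] T. Kuwahara, T. Mori, and K. Saito. Floquet–Magnus theory and generic transient dynamics in periodically driven many-body quantum systems. *Annals of Physics*, 367, 2016.

[16] S. Bachmann, W. De Roeck, and M. Fraas. The adiabatic theorem and linear response theory for extended quantum systems. *Communications in Mathematical Physics*, 361, 2018.

[17] M. Shin and Y. Tong. Hamiltonian learning and certification via eigenphase engineering. arXiv:2609.26596, 2026.

[18] M. Shin, J. Lee, I. Marvian, and Y. Tong. Emergent prethermal symmetries for scalable Hamiltonian learning. arXiv:2609.27181, 2026.

[19] T. Kuwahara. Exponential bound on information spreading induced by quantum many-body dynamics with long-range interactions. *New Journal of Physics*, 18:053034, 2016.

[20] E. Madelung. Quantentheorie in hydrodynamischer Form. *Zeitschrift für Physik*, 40, 1927.

[21] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

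[22] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer, 1986.

[23] R. P. Boas. *Entire Functions*. Academic Press, 1954.

[24] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[25] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe. Quantum singular value transformation and beyond: Exponential improvements for quantum matrix arithmetics. *STOC*, 2019.
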